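# Rigidity of Square-Root Regret in Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic regret is attainable in nonlinear control when the optimal policy is persistently exciting. This hypothesis concerns the solution of a Bellman equation, and it fails for the linear quadratic regulator with unknown state and input matrices. We determine which other problems violate it, for piecewise affine models with any number of inputs and for semialgebraic models with one input. Under Gaussian noise and a quadratic input cost, excitation fails if and only if the value function is exactly quadratic along an actuated direction. In that case the local minimax regret over $N$ episodes is $\Theta(\sqrt N)$. In every other case a greedy algorithm attains $O(\log N)$, even though the input matrix is unknown. Under controllability conditions, the slow case forces the entire value function to be quadratic. For systems with a linear regime, this can be tested by solving one Riccati equation.

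## 1 Introduction

A learner that plays $u=Kx$ on a linear system observes $A+BK$ and cannot separate $A$ from $B$. It must perturb its inputs, and the cost of doing so is square-root regret (Simchowitz and Foster, 2020). Wang, Lee, Ziemann and Matni (2025) show that polylogarithmic regret is possible in nonlinear control if the Fisher information of the optimal policy is positive definite.

Their condition is hard to check, because optimal policies of nonlinear stochastic systems rarely have a closed form. When the input matrix is unknown, the condition requires that no combination of the optimal inputs can be reproduced by the state features of the model. The linear quadratic regulator (LQR) violates it because a linear system has a linear optimal policy. One could imagine that piecewise affine systems likewise have piecewise affine optimal policies, or that algebraic systems have algebraic ones. This leads to our question: **besides LQR, which control problems have an optimal policy that is not persistently exciting?**

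### 1.1 Contribution

We answer this question for two broad classes of models.

**Theorem 1 (Informal).** *Consider a model that is affine on some open set of states, or a single-input semialgebraic model, with unknown actuation. The optimal policy is persistently exciting, and regret $O(\log N)$ is attainable, unless the value function is quadratic along an actuated direction. In the exceptional case the minimax regret is $\Theta(\sqrt N)$. Under controllability conditions, the exception occurs only when the whole value function is quadratic.*

For example, add an arbitrarily small localized bump to the dynamics of an LQR problem with invertible state matrix. Its regret drops from $\sqrt N$ to $\log N$, even if the strength and location of the bump must also be learned. The criterion is exact, so it also identifies nonlinear systems that are as hard as LQR.

The mechanism is analytic continuation. Gaussian noise makes the expected cost-to-go an entire function, however rough the dynamics are. A relation between optimal inputs and states on a small set therefore becomes a global identity for the value function. The Bellman equation then carries this identity from one direction to the next.

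### 1.2 Related Work

**Closed-Loop Identifiability.** The obstruction in LQR goes back to Polderman (1986). Simchowitz and Foster (2020) and Ziemann and Sandberg (2024) derive regret lower bounds from perturbations that are invisible under the optimal policy, and our lower bound adapts their idea. Prior knowledge of the system can remove the obstruction (Cassel et al., 2020). Liu (2026a) characterizes logarithmic and square-root local minimax regret for affinely structured LQR, and Vignola et al. (2026) treat singular input penalties. Liu (2026b) finds intermediate rates in structured linear Gaussian families. In all of these works the optimal policy is given by Riccati equations.

**Regret in Nonlinear Control.** Kakade et al. (2020) obtain square-root regret for models that are linear in their parameters. The polylogarithmic bound of Wang et al. (2025) assumes that the optimal policy is exciting, as does that of Szpruch et al. (2021) for linear-convex problems. We derive this property from the dynamics and cost, and then use the stochastic gradient phase of the algorithm of Wang et al. Other known sources of excitation are random inputs (Musavi et al., 2024) and the time variation of finite-horizon gains (Basei et al., 2022). Neither is present here.

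Quadratic bounds on the loss of certainty equivalence appear in Mania et al. (2019) and, under a curvature condition, in Wagenmaker et al. (2023). Our optimal policies may be discontinuous, so we prove the bound we need using semiconcavity (see Cannarsa and Sinestrari, 2004).

**Structure of Optimal Policies.** Affine dynamics and quadratic costs give quadratic value functions (see Barratt and Boyd, 2018), and our rigidity theorems are converses to this fact. One step uses the invariant-subspace description of the Riccati equation (Vaughan, 1970). Our nonlinear example with slow learning is related to the norm-invariant systems of Athans et al. (1963).

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, and $\mathcal B(\phi,r)$ for a closed ball. The derivative in direction $v$ is $\partial_v$, and $Df$ is the Jacobian in the parameter. "Almost every" refers to Lebesgue measure. The density of $\mathcal N(0,\sigma^2I)$ is $\varrho$. Positive constants $c,C$ depend on the problem but not on $N$, and may change between lines.

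## 2 Problem Formulation

We consider the dynamics
$$x_{t+1}=f(x_t,u_t,\phi^*)+w_t,\qquad f(x,u,\phi)=F_\phi(x)+B_\phi u,$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and $x_1,w_1,w_2,\dots$ are independent with density $\varrho$. The learner knows $f$ but not $\phi^*\in\mathbb R^{d_\phi}$. The stage cost is $q(x)+|u|^2$, where $q$ is a known Borel function with
$$L^{-1}|x|^2-L\le q(x)\le L\langle x\rangle^2 .$$
Any positive definite input penalty takes this form after rescaling $u$.

An episode has an independent length $\tau$, not announced in advance, with $\mathbb P(\tau\ge t)=\gamma^{t-1}$ for some $\gamma\in(0,1)$. We use geometric lengths, in place of the fixed horizon of Wang et al., so that a stationary policy is optimal among all policies. The expected episode cost is
$$J(\pi,\phi)=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^\phi_\pi\big[q(x_t)+|u_t|^2\big].$$

The learner observes $(x_t,u_t,x_{t+1})$ for $t\le\tau$. Its regret $\mathrm{Regret}_{\phi^*}(N)$ is its expected cost over $N$ episodes minus $N\inf_\pi J(\pi,\phi^*)$, with the infimum over all causal policies. Around a nominal parameter $\phi^\circ$, the local minimax regret is
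$$\mathcal R(N,r)=\inf_{\text{learners}}\ \sup_{\phi^*\in\mathcal B(\phi^\circ,r)}\mathrm{Regret}_{\phi^*}(N).$$
The radius $r$ does not shrink with $N$. Learners may randomize and may adapt within episodes.

### 2.1 Certainty Equivalent Control

Call a Borel function $V$ *admissible* if $-C\le V(x)\le C\langle x\rangle^2$. The Bellman equation for the parameter $\phi$ is
$$V_\phi=q+M_\phi\circ F_\phi,\qquad M_\phi(z)=\min_u\big\{|u|^2+W_\phi(z+B_\phi u)\big\},\qquad W_\phi(y)=\gamma\,\mathbb E\,V_\phi(y+w).\tag{1}$$
It has at most one admissible solution (Lemma 7). The certainty equivalent policy $\pi_\phi(x)$ is the lexicographically smallest minimizer at $z=F_\phi(x)$. **At the nominal parameter we drop subscripts** and write $F,B,V,W,M,\pi$.

As in Wang et al., the optimal policy is *persistently exciting* if
$$\mathbb E^{\phi^\circ}_{\pi}\sum_{t\le\tau}Df(x_t,u_t,\phi^\circ)^\top Df(x_t,u_t,\phi^\circ)\succ0.\tag{2}$$
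The states have positive densities. Hence (2) fails exactly when, for some $e\ne0$, we have $Df(x,\pi(x),\phi^\circ)e=0$ for almost every $x$.

### 2.2 Assumptions

The following conditions are imposed for all $\phi,\psi$ in a neighborhood of $\phi^\circ$.

**Assumption 1 (Regular parametrization).** The map $(x,\phi)\mapsto F_\phi(x)$ is Borel, with $|F_\phi(x)|\le L\langle x\rangle$ and $|F_\phi(x)-F_\psi(x)|\le L\langle x\rangle|\phi-\psi|$. For almost every $x$, it is $C^1$ in $\phi$ on a neighborhood of $\phi^\circ$ that may depend on $x$. The map $\phi\mapsto B_\phi$ is $C^1$, and $B$ has full column rank. For $e\neq0$, the function $Df(x,u,\phi^\circ)e$ is not zero for almost every $(x,u)$.

Kinks at unknown locations are allowed. The last condition only excludes redundant parameters and does not involve any policy.

**Assumption 2 (No collapse of volume).** For Borel sets $E$, $\operatorname{vol}F_\phi^{-1}(E)\le L\operatorname{vol}E$.

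This holds for uniformly bi-Lipschitz maps, and for piecewise affine maps with a bounded number of uniformly invertible pieces.

**Assumption 3 (Stability).** Equation (1) has an admissible solution. For a fixed norm $\|\cdot\|$ and some $\rho<1$, we have $\|f(x,\pi_\phi(x),\phi)\|\le\rho\|x\|+L$.

Lemma 9 verifies this for linear systems with a bounded nonlinearity of any size, provided the discounted LQR gain of the linear part is stabilizing.

**Assumption 4 (Unknown actuation).** For $(\Gamma,h,B')$ near $(I,0,B)$, the map $\Gamma F(x)+h+B'u$ equals $f(x,u,\phi)$ for some $\phi$ with $|\phi-\phi^\circ|\le L|(\Gamma-I,h,B'-B)|$.

This holds if $f=\Theta\,\xi(x,\alpha)+Bu$, the features $\xi$ include a constant, and all entries of $\Theta$ and $B$ are unknown. It is needed only in the slow case.

**Assumption 5 (Model class).** There is an open ball of states on which either

- (a) every $F_\phi$ is affine, or
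- (b) $F_\phi(x)$ is semialgebraic in $(x,\phi)$, and $d_u=1$.

Case (a) covers saturations, dead zones, ReLU networks and compactly supported features. Case (b) covers features built from rational functions, roots and splines. This assumption places no restriction on the dynamics outside the ball.

## 3 Fast and Slow Learning

**Definition 2.** A vector $v$ is a *quadratic direction* if $\partial_vW$ is an affine function on $\mathbb R^{d_x}$. These vectors form a subspace $S$. The nominal problem is *partly quadratic* if $S\cap\operatorname{range}B\ne\{0\}$.

Gaussian smoothing is injective, so $v\in S$ also means that $\partial_vV$ is affine as a distribution.

Our upper bound uses the following version of the second phase of the algorithm of Wang et al. We set $DF_\phi(x)=0$ wherever this derivative does not exist.

> **Algorithm 1** (Greedy gradient updates)
>
> **Require:** a closed convex set $\Phi$, a point $\phi_1\in\Phi$, and $\mu>0$.
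>
> For $n=1,2,\dots$:
> 1. Play $\pi_{\phi_n}$ for one episode.
> 2. Set $g_n=\sum_{t\le\tau}Df(x_t,u_t,\phi_n)^\top\big(f(x_t,u_t,\phi_n)-x_{t+1}\big)$.
> 3. Let $\phi_{n+1}$ be the projection of $\phi_n-g_n/(\mu(n+1))$ onto $\Phi$.

**Theorem 3 (Dichotomy).** *Under Assumptions 1–5, there is $r_0>0$ such that the following hold.*

1. *If the nominal problem is not partly quadratic, then (2) holds. There are $\mu,C>0$ such that Algorithm 1 has $\mathrm{Regret}_{\phi^*}(N)\le C\log N$ for all $N\ge2$ whenever $\phi^*\in\Phi\subseteq\mathcal B(\phi^\circ,r_0)$.*
2. *If it is partly quadratic, then (2) fails, and $\mathcal R(N,r)=\Theta(\sqrt N)$ for every $r\in(0,r_0]$.*

The next results show how restrictive the second case is. A *linear regime* is a nonempty open set $U$ on which $F(x)=Ax+h$ and $q=q_0$, where $(A,B)$ is stabilizable and $q_0$ is a quadratic polynomial with Hessian $2Q\succ0$.

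Extending these formulas to all states gives an ordinary linear quadratic problem. Let $V_0$ and $M_0$ be the quadratic polynomials that solve (1) for that problem. With $G=BB^\top$, their Hessians $2P$ and $2\bar P$, and the closed-loop matrix $A_{\rm cl}$, satisfy
$$P=Q+A^\top\bar PA,\qquad \bar P=\gamma P(I+\gamma GP)^{-1},\qquad A_{\rm cl}=(I+\gamma GP)^{-1}A.\tag{3}$$
By standard LQR theory, $P,\bar P\succ0$ and $\sqrt\gamma A_{\rm cl}$ has spectral radius below one.

**Theorem 4 (Rigidity with a linear regime).** *Suppose Assumptions 1–3 hold and $U$ is a linear regime. Then $A_{\rm cl}S\subseteq S$, and $\nabla^2W(y)v=2\gamma Pv$ for all $v\in S$ and all $y$. Suppose also that*
$$U+\operatorname{span}\{A_{\rm cl}^kv:k\ge0\}=\mathbb R^{d_x}\quad\text{for every nonzero }v\in\operatorname{range}B.\tag{4}$$
*Then the problem is partly quadratic if and only if $V=V_0$ almost everywhere, and this holds if and only if*
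$$q(x)+M_0(F(x))=V_0(x)\quad\text{for almost every }x.\tag{5}$$

Identity (5) involves only the problem data and a Riccati solution. If $q=q_0$ everywhere, it says that $F(x)$ and $Ax+h$ almost always lie on the same level ellipsoid of $M_0$. Some condition like (4) is needed, since the product of an LQR problem with any other problem is partly quadratic.

**Corollary 5.** *Suppose Assumptions 1–5 hold, and a linear regime $U$ satisfies one of the following:*

- *$U$ has bounded complement;*
- *$d_u=1$ and $(A,B)$ is controllable;*
- *$U$ contains a half-space with normal $\ell$, and $(A_{\rm cl},\ell^\top)$ is observable.*

*Then for small $r$, $\mathcal R(N,r)$ is $\Theta(\sqrt N)$ if (5) holds and $O(\log N)$ otherwise. Without these three conditions, it is still $O(\log N)$ if there are two linear regimes whose Riccati solutions make $(P_1-P_2)B$ injective.*

*Proof.* Each of the three conditions implies (4). For the second, note that state feedback preserves controllability. For the last claim, Theorem 4 gives $P_1v=P_2v$ on $S$. Now apply Theorem 3. ∎

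For single-input systems in pure-feedback form, no linear regime is needed.

**Theorem 6 (Rigidity for semialgebraic systems).** *Suppose Assumptions 1–3 hold, $d_u=1$, and $B$ is a multiple of the last basis vector. Suppose that on some ball $F$ and $q$ are semialgebraic and $C^1$, with $\partial_{i+1}F_i\neq0$ for $i<d_x$ and $\partial_jF_i=0$ for $j>i+1$. Then the problem is partly quadratic if and only if $V$ equals a quadratic polynomial almost everywhere.*

Complete proofs are in the appendices.

*Proof sketch.* The optimal input $u$ and the mean successor $y$ satisfy $2u=-B^\top\nabla W(y)$ and $F(x)=y+\frac12G\nabla W(y)$. An affine or algebraic relation between $u$ and $x$ is therefore a local identity for the entire function $W$. Continuing it analytically produces a quadratic direction.

In a linear regime, the Bellman equation maps each quadratic direction to another through the state-costate recursion of LQR. Since $W$ is bounded below, this recursion must stay on its stable subspace, which gives Theorem 4.

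For the regret bounds, excitation gives squared parameter error $O(1/n)$, and the excess cost is quadratic in that error. An actuated quadratic direction instead gives a perturbation of the system that is invisible under $\pi$ but changes the optimal input to first order. ∎

## 4 Examples

In Sections 4.1 and 4.2, $q=|x|^2$ and the linear part is stabilizable. We take $\gamma$ close enough to one that its discounted LQR gain is stabilizing, so Lemma 9 gives Assumption 3.

### 4.1 Fast Learning

**A localized obstacle.** This example is modeled on the toy system of Wang et al. In any dimension, and with any number of independent inputs, let
$$f=Ax+h+\theta\,\xi(x-\alpha)+Bu.$$
Here $\xi\ge0$ is a nonzero, compactly supported $C^1$ function, and all of $A,h,\theta,\alpha,B$ are unknown. Suppose $0<|\theta|\sup|\nabla\xi|<\sigma_{\min}(A)$, so that $F$ is bi-Lipschitz.

If (5) held, then $\theta^\top\nabla M_0(Ax+h)+\xi(x-\alpha)\,\theta^\top\bar P\theta=0$ wherever $\xi(x-\alpha)\ne0$. Thus $\xi$ would be affine on the bounded open set $\{\xi\neq0\}$ and zero on its boundary, which is impossible. The regret is $O(\log N)$.

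**A saturation.** Let $f=ax+h+\theta\min\{\max\{x,\alpha_1\},\alpha_2\}+bu$ be scalar, with all six parameters unknown. Suppose $\alpha_1<\alpha_2$ and that $a$, $a+\theta$, $\theta$ and $b$ are nonzero. Identity (5) would make $F$ a constant plus or minus a fixed nonconstant affine function. Such a continuous function has at most one kink, while $F$ has two. The regret is $O(\log N)$.

**A softening spring.** Let $F(x)=(x_1+x_2,\ x_2-\theta\zeta)$ and $B=(0,1)^\top$, where $\zeta=x_1/\sqrt{1+x_1^2}$ and $\theta>0$. Let all coefficients of $(1,x_1,x_2,\zeta,u)$ be unknown. If $V$ were quadratic, then $M$ would be a strictly convex quadratic and $M\circ F$ a polynomial. Since $\zeta^2$ is rational, expanding $M\circ F$ would show that $\zeta$ is rational, which is false. By Theorems 6 and 3, the regret is $O(\log N)$.

### 4.2 Slow Learning

Let $d_x=d_u=2$ and $B=I$. Let $F$ rotate $x$ through the angle $\vartheta(|x|)$, where $\vartheta$ is smooth and compactly supported in $(0,\infty)$. Use the model $\Gamma F(x)+h+B'u$. Here $M_0$ is radial and $|F(x)|=|x|$, so (5) holds. For nonzero $\vartheta$, both the dynamics and the optimal policy are nonlinear, yet the regret is $\Theta(\sqrt N)$.

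### 4.3 The Model Class Matters

Assumption 5 cannot simply be dropped. Take a scalar system with $B=1$. Set $V(x)=x^2+\epsilon\cos x$, define $W$ as in (1), and put
$$\pi(x)=-\tfrac12W'(ax),\qquad F(x)=ax-\pi(x),\qquad q(x)=V(x)-\pi(x)^2-W(ax).$$
For small $a,\epsilon>0$, the cost $q$ has quadratic growth and $W$ is convex. Hence $V$ solves (1) and $\pi$ is optimal. Both $F$ and $\pi$ are combinations of $x$ and $\sin ax$. In the model with features $(1,x,\sin ax,u)$, condition (2) therefore fails although $S=\{0\}$.

## 5 Conclusion

For the models studied here, the excitation hypothesis of Wang et al. fails only if the value function is quadratic along an actuated direction. Consequently no local minimax rate strictly between $\log N$ and $\sqrt N$ occurs. The guarantees are local in the parameter, their constants are not explicit, and we do not prove a logarithmic lower bound in the fast case. Quantitative versions, the single-trajectory setting, and semialgebraic systems with several inputs remain open.

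## Appendix A. The Bellman Equation

Define
$$H_\phi(x,u)=|u|^2+W_\phi(f(x,u,\phi)),\qquad \mathcal A_\phi(x,u)=H_\phi(x,u)-\min_{u'}H_\phi(x,u')\ge0.$$

We use three standard facts about convolution with $\varrho$. It maps functions of polynomial growth to entire functions. It is injective on tempered distributions. It is a bijection on polynomials and fixes affine functions.

**Lemma 7.** *An admissible solution $V_\phi$ of (1) is the optimal cost-to-go, and $\pi_\phi$ is optimal. Every causal policy with finite cost from $x_1$ has cost*
$$V_\phi(x_1)+\sum_{t\ge1}\gamma^{t-1}\mathbb E\,\mathcal A_\phi(x_t,u_t).$$

*Proof.* Sum the identity $q(x)+|u|^2+\gamma\mathbb EV_\phi(x')=V_\phi(x)+\mathcal A_\phi(x,u)$ over $k$ steps with discounting, where $x'$ is the next state. The remainder is $\gamma^k\mathbb EV_\phi(x_{k+1})$. It is bounded below, so $\pi_\phi$ has finite cost. For any policy with finite cost, the lower bound on $q$ gives $\sum_k\gamma^k\mathbb E|x_k|^2<\infty$, so the remainder tends to zero. ∎

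Write $\Psi(y)=y+\frac12G\nabla W(y)$.

**Lemma 8.**

1. *If $u$ attains $M(z)$ and $y=z+Bu$, then $2u=-B^\top\nabla W(y)$ and $z=\Psi(y)$. The minimizer is unique for almost every $z$.*
2. *Suppose that for each $z$ in a set of positive measure, some such $y$ satisfies $\partial_bW(y)=2p^\top z+\beta$. Then $\partial_{b-Gp}W(y)=2p^\top y+\beta$ for all $y$.*
3. *If $\partial_vW(y)=2p^\top y+\beta$ for all $y$, then $p^\top v\geq0$, and $M(z+s(v+Gp))-M(z)$ is a polynomial in $(z,s)$.*

*Proof.* (1) The identities are the first-order condition. Minimizers are locally bounded in $z$, so $M$ is locally Lipschitz and almost everywhere differentiable. The function $|u|^2+W(\cdot+Bu)$ touches $M$ from above at $z$. At a point of differentiability this gives $\nabla W(y)=\nabla M(z)$, which determines $u$.

(2) Let $Y$ be the zero set of the real-analytic function $\partial_bW-2p^\top\Psi-\beta$. By hypothesis $\Psi(Y)$ has positive measure. Smooth maps preserve null sets, so $Y$ has positive measure and hence equals $\mathbb R^{d_x}$. Substituting the definition of $\Psi$ gives the claim.

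(3) Integration gives
$$W(y+sv)-W(y)=s(2p^\top y+\beta)+s^2p^\top v.\tag{6}$$
Since $W$ is bounded below, $p^\top v\ge0$. In the minimization that defines $M(z+s(v+Gp))$, replace $u$ by $u-sB^\top p$. By (6), the objective becomes
$$|u|^2+W(z+Bu)+s(2p^\top z+\beta)+s^2p^\top(v+Gp).$$
Minimizing over $u$ proves the claim. ∎

**Lemma 9.** *Let Assumption 1 hold. Suppose $F_\phi(x)-A_\phi x$ is uniformly bounded, $q(x)=x^\top Qx+O(\langle x\rangle)$ with $Q\succ0$, and the discounted LQR gain of $(A_{\phi^\circ},B,Q)$ is stabilizing. Then Assumption 3 holds.*

*Proof.* The matrix $A_\phi$ is continuous in $\phi$ by Assumption 1. Hence so are the Riccati solution $P_\phi$ and gain $K_\phi$. Near $\phi^\circ$, the matrices $A_\phi+B_\phi K_\phi$ are therefore uniform contractions in a common norm. The policy $K_\phi x$ satisfies $\mathbb E\langle x_t\rangle^2\le C\langle x_1\rangle^2$.

Value iteration from the constant $-L/(1-\gamma)$ is increasing and is bounded by the cost of this policy. The smoothed iterates converge locally uniformly by Dini's theorem, and the minimizers are locally bounded. So the limit is an admissible solution $V_\phi\le C\langle x\rangle^2$.

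Let $\bar V(x)=x^\top P_\phi x$ and $\delta=u-K_\phi x$. Completing the square gives
$$q(x)+|u|^2+\gamma\mathbb E\bar V(x')-\bar V(x)=\delta^\top(I+\gamma B_\phi^\top P_\phi B_\phi)\delta+O(\langle x\rangle+|\delta|).$$
Summing along $K_\phi x$ gives $V_\phi\le\bar V+C\langle x\rangle$. The right side is always at least $-C\langle x\rangle$. Along $\pi_\phi$, the lower bound on $q$ and Cauchy–Schwarz give $\sum_t\gamma^{t-1}\mathbb E\langle x_t\rangle\le C\langle x_1\rangle$. Summing along $\pi_\phi$ thus gives $V_\phi\ge\bar V-C\langle x\rangle$.

The display therefore remains true with $V_\phi$ in place of $\bar V$. Its left side then vanishes at $u=\pi_\phi(x)$, so $|\pi_\phi(x)-K_\phi x|\le C\langle x\rangle^{1/2}$. Assumption 3 follows. ∎

## Appendix B. Proofs of Rigidity

We use the following facts from Bochnak et al. (1998). Semialgebraic functions are closed under arithmetic, composition, differentiation, inversion and partial minimization. A semialgebraic function on a ball satisfies a nontrivial polynomial equation, and is real analytic on some smaller ball.

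We also use the following classical consequence.

$(\ast)$ *An entire function $g$ that is semialgebraic on a real ball is a polynomial.*

Indeed, a relation $\sum_{j\le k}a_jg^j=0$ with polynomial coefficients and $a_k\neq0$ extends to $\mathbb C^{d_x}$. Then $a_kg$ satisfies a monic equation and has polynomial growth, so it is a polynomial by Liouville's theorem. An entire quotient of polynomials is a polynomial.

Finally, Assumption 2 and Sard's theorem imply that on any ball where $F$ is smooth, its Jacobian in $x$ is invertible somewhere. In particular, if $F(x)=Ax+h$ on a ball, then $A$ is invertible.

### B.1 Failure of Excitation

**Proposition 10.** *Under Assumptions 1–3 and 5, if (2) fails, then the nominal problem is partly quadratic.*

*Proof.* For some $e\ne0$, the derivatives $F'$ and $B'$ of $F_\phi$ and $B_\phi$ in direction $e$ satisfy $F'(x)+B'\pi(x)=0$ almost everywhere. If $B'=0$, then $F'=0$ almost everywhere, contrary to Assumption 1. Let $a^\top$ be a nonzero row of $B'$. Then $a^\top\pi$ agrees almost everywhere with a component of $-F'$.

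*Case (a).* On the ball, $F'$ is a limit of affine functions, so $a^\top\pi$ is affine almost everywhere there. Also $x$ is an affine function of $z=F(x)$. By Lemma 8(1), $\partial_{Ba}W(y)=-2a^\top\pi(x)$ has the form $2p^\top z+\beta$ on a set of $z$ of positive measure. Lemma 8(2) gives
$$\partial_vW(y)=2p^\top y+\beta\quad\text{for all }y,\qquad v=B(a-B^\top p).$$
If $v=0$, this identity forces $p=0$ and then $Ba=0$, which is impossible. So $v$ is a nonzero element of $S\cap\operatorname{range}B$.

*Case (b).* Write $b=B$. On a smaller ball, $F$ is analytic, and $\pi$ agrees almost everywhere with an analytic semialgebraic function $\hat\pi$. Put $\hat y=F+b\hat\pi$. By Lemma 8(1) and continuity, $\partial_bW\circ\hat y=-2\hat\pi$ and $F=\Psi\circ\hat y$ on that ball.

The second identity shows that $\hat y$ has an invertible Jacobian somewhere. So $\partial_bW=-2\hat\pi\circ\hat y^{-1}$ is semialgebraic on a ball, and it is a polynomial by $(\ast)$.

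It follows that $W(y+sb)$ is a polynomial in $s$. Since $-C\le W\le C\langle\cdot\rangle^2$, it has the form
$$W(y+sb)=W(y)+s\,\partial_bW(y)+s^2k(y),\qquad 0\le k(y)\le C .$$
Minimizing over $s$ gives $(\partial_bW)^2\le4k\,(W+C)\le C\langle y\rangle^2$. A polynomial of linear growth is affine, so $b\in S$. ∎

### B.2 Proof of Theorem 4

For $v\in S$, write $\partial_vW(y)=2p^\top y+\beta$. The vector $p=p(v)$ depends linearly on $v$.

**Step 1: propagation.** By (6) and the injectivity of Gaussian smoothing, for each $s$,
$$\gamma\,[V(x+sv)-V(x)]=s(2p^\top x+\beta)+s^2p^\top v\quad\text{for almost every }x.\tag{7}$$
On $U$, the function $V=q_0+M(A\cdot+h)$ is continuous, so (7) holds whenever $x,x+sv\in U$. Thus on the open set $AU+h$, the directional derivative $\partial_{Av}M(z)$ exists and equals $2p'^\top z+\beta'$, where $A^\top p'=p/\gamma-Qv$.

By the touching argument in Lemma 8(1), this derivative equals $\partial_{Av}W(y)$. Lemma 8(2) now shows that $v'=Av-Gp'$ lies in $S$ and that $p(v')=p'$. Iterating from $v_0=v$ gives $v_k\in S$ and $p_k=p(v_k)$ with
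$$v_{k+1}=Av_k-Gp_{k+1},\qquad p_k=\gamma\,(Qv_k+A^\top p_{k+1}).\tag{8}$$

**Step 2: the recursion is stable.** From (8),
$$p_k^\top v_k=\gamma\big(v_k^\top Qv_k+p_{k+1}^\top Gp_{k+1}+p_{k+1}^\top v_{k+1}\big).$$
All terms are nonnegative by Lemma 8(3), so $\sum_k\gamma^kv_k^\top Qv_k<\infty$. Hence $\gamma^{k/2}v_k\to0$. Put $e_k=p_k-\gamma Pv_k$. Since $p(\cdot)$ is linear, $\gamma^{k/2}e_k\to0$ as well.

The first equation in (8) reads $(I+\gamma GP)v_{k+1}=Av_k-Ge_{k+1}$. Therefore
$$p_{k+1}=\bar PAv_k+(I+\gamma PG)^{-1}e_{k+1}.$$
Substituting into the second equation and using (3) gives $e_k=\gamma A_{\rm cl}^\top e_{k+1}$. Then
$$e_0=(\sqrt\gamma A_{\rm cl}^\top)^k\,\gamma^{k/2}e_k\longrightarrow0 .$$
So $p(v)=\gamma Pv$ for every $v\in S$, and $v_1=A_{\rm cl}v$. This proves the first assertion.

**Step 3: extension beyond $U$.** Define $\tilde V(x)=q_0(x)+M(Ax+h)$ on all of $\mathbb R^{d_x}$, and let $Z=V-\tilde V$. Then $Z=0$ on $U$.

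Fix $v\in S$. Since $Av=v'+Gp'$, Lemma 8(3) shows that $\tilde V(x+sv)-\tilde V(x)$ is a polynomial in $(x,s)$. Together with (7), this gives a polynomial $\Pi$ such that, for each $s$,
$$Z(x+sv)-Z(x)=\Pi(x,s)\quad\text{for almost every }x.$$
The left side vanishes for $x$ in a small ball inside $U$ and small $s$, so $\Pi\equiv0$. Hence $Z=0$ almost everywhere on $U+v$. Letting $v$ range over a countable dense subset of $S$ shows that $Z=0$ almost everywhere on $U+S$.

**Step 4: the equivalences.** Suppose the problem is partly quadratic. By Step 2 and (4), $U+S=\mathbb R^{d_x}$, so $V=\tilde V$ almost everywhere. The two functions then have the same Gaussian smoothing. Thus $\tilde V$ is an admissible solution of the Bellman equation of the linear quadratic problem, and $\tilde V=V_0$ by Lemma 7.

If $V=V_0$ almost everywhere, then $M=M_0$, and (1) gives (5).

If (5) holds, then $q+M_0\circ F$ is admissible and has the same smoothing as $V_0$. It therefore solves (1) and equals $V$. Hence $W$ is quadratic and $S=\mathbb R^{d_x}$. ∎

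### B.3 Proof of Theorem 6

A quadratic $V$ gives $S=\mathbb R^{d_x}$. Conversely, suppose $\partial_{d_x}W$ is affine. By (6), $W(z+Bu)-W(z)$ is a polynomial in $(z,u)$, so $M-W$ is semialgebraic. On the given ball we therefore have
$$V=W\circ F+R$$
with $R$ semialgebraic. Shrink the ball so that $F$ and $R$ are analytic and $F$ is a diffeomorphism onto its image.

We show by downward induction that every $\partial_kW$ is a polynomial. Suppose this holds for all indices above $k$, where $1\le k<d_x$. Then the distribution $\partial_{k+1}V$ is a polynomial, because its Gaussian smoothing is one. Since $\partial_{k+1}F_i=0$ for $i<k$, on the ball
$$(\partial_kW\circ F)\,\partial_{k+1}F_k=\partial_{k+1}V-\partial_{k+1}R-\sum_{i>k}(\partial_iW\circ F)\,\partial_{k+1}F_i .$$
The right side is semialgebraic and $\partial_{k+1}F_k\ne0$. So $\partial_kW$ is semialgebraic on an open set, and it is a polynomial by $(\ast)$.

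Thus $W$ is a polynomial, and $V$ equals a polynomial almost everywhere. Its degree is at most two by admissibility. ∎

## Appendix C. Proofs for Fast Learning

In this appendix Assumptions 1–3 hold, $r_0\le1/2$ is sufficiently small, and constants are uniform over $\phi,\psi\in\mathcal B(\phi^\circ,r_0)$.

### C.1 Moments and Excess Cost

**Lemma 11.** *Run $u_t=\pi_\psi(x_t)+\zeta_t$, with $|\zeta_t|\le1$, on the system $\phi$. Then $|u_t|\le C\langle x_t\rangle$ and $\mathbb E[\langle x_t\rangle^k\mid x_1]\le C_k\langle x_1\rangle^k$. If $\nu_t$ is the density of $x_t$, then $\nu=\sum_t\gamma^{t-1}\nu_t$ satisfies $\varrho\le\nu\le C_k\langle x\rangle^{-k}$ for every $k\ge1$.*

*Proof.* Assumption 3 and the full column rank of $B_\psi$ give $|\pi_\psi(x)|\le C\langle x\rangle$. Hence $\|f(x_t,u_t,\phi)\|\le(\rho+Cr_0)\|x_t\|+C$. For small $r_0$, Minkowski's inequality gives the moment bounds.

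We have $\nu_1=\varrho$ and $\nu_{t+1}(x)=\mathbb E\varrho(x-f(x_t,u_t,\phi))$. The upper bound on $\nu$ follows from $\varrho(x-y)\le C_k\langle y\rangle^k\langle x\rangle^{-k}$. ∎

**Lemma 12.** *With $\varepsilon=|\phi-\psi|$,*
$$|V_\phi(x)-V_\psi(x)|\le C\varepsilon\langle x\rangle^3,\qquad J(\pi_\psi,\phi)-J(\pi_\phi,\phi)\le C\varepsilon^2 .$$

*Proof.* Lemma 11 gives $|V_\phi|\le C\langle x\rangle^2$. Differentiating the Gaussian kernel gives the same bound for $W_\phi$ and its first two derivatives.

Summing the Bellman equation for $\psi$ along a trajectory of $\pi_\psi$ on the system $\phi$ shows that its cost from $x_1$ is
$$V_\psi(x_1)+\sum_t\gamma^{t-1}\mathbb E\big[W_\psi(f(x_t,u_t,\phi))-W_\psi(f(x_t,u_t,\psi))\big]\le V_\psi(x_1)+C\varepsilon\langle x_1\rangle^3 .$$
This cost is at least $V_\phi(x_1)$, so the first claim follows by symmetry. It implies $|\nabla W_\phi-\nabla W_\psi|\le C\varepsilon\langle y\rangle^3$, and hence
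$$|\nabla_u(H_\phi-H_\psi)(x,u)|\le C\varepsilon\langle x\rangle^3\qquad\text{for }|u|\le C\langle x\rangle .$$

Fix $x$ in the shell $E_k=\{k-1\le|x|<k\}$. Put $z=F_\phi(x)$, $u=\pi_\phi(x)$, $u'=\pi_\psi(x)$ and $\mathcal A=\mathcal A_\phi(x,u')$. Since $u'$ minimizes $H_\psi(x,\cdot)$,
$$\mathcal A\le(H_\phi-H_\psi)(x,u')-(H_\phi-H_\psi)(x,u)\le\lambda\max_j|u_j'-u_j|,\qquad\lambda=C\varepsilon k^3.\tag{9}$$
For the $j$th column $b_j$ of $B_\phi$, define
$$\Delta_j(z)=2M_\phi(z)+2\lambda^2-M_\phi(z+\lambda b_j)-M_\phi(z-\lambda b_j).$$
A shift of $z$ along $b_j$ can be cancelled by changing the $j$th input. For $s=\pm\lambda$, this gives
$$M_\phi(z+sb_j)\le M_\phi(z)+\mathcal A-2su'_j+s^2,\qquad M_\phi(z-sb_j)\le M_\phi(z)+2su_j+s^2 .$$
The second inequality holds at every $z$ for a minimizer there. Using it with both signs shows that $\Delta_j\ge0$ everywhere. Adding the two inequalities gives $\Delta_j(z)\ge2\lambda|u'_j-u_j|-\mathcal A$. With (9), we obtain
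$$\mathcal A_\phi(x,\pi_\psi(x))\le\sum_j\Delta_j(F_\phi(x)).$$

Take a smooth cutoff $0\le\chi\le1$ that equals one on $F_\phi(E_k)$, is supported in $\mathcal B(0,Ck)$, and has second derivatives bounded independently of $k$. Assumption 2 and $\Delta_j\ge0$ give $\int_{E_k}\Delta_j\circ F_\phi\le L\int\chi\Delta_j$. By a change of variables,
$$\int\chi\Delta_j=2\lambda^2\!\int\chi+\int M_\phi(z)\big[2\chi(z)-\chi(z-\lambda b_j)-\chi(z+\lambda b_j)\big]dz .$$
The bracket is $O(\lambda^2)$ and is supported in $\mathcal B(0,Ck^3)$, where $|M_\phi|\le Ck^6$. Therefore
$$\int_{E_k}\mathcal A_\phi(x,\pi_\psi(x))\,dx\le C\varepsilon^2k^{3d_x+12}.$$
By Lemma 7, the excess cost equals $\int\mathcal A_\phi(x,\pi_\psi(x))\nu(x)\,dx$. On $E_k$, Lemma 11 gives $\nu\le Ck^{-3d_x-14}$. Summing over $k$ proves the second claim. ∎

### C.2 Gradient Updates

**Lemma 13.** *Run $\pi_\psi$ on the system $\phi$, and let $g$ be the gradient in Algorithm 1, evaluated at $\psi$. If (2) holds, then for some $\mu>0$ and small enough $r_0$,*
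$$\mathbb E|g|^2\le C,\qquad(\psi-\phi)^\top\mathbb Eg\ge\mu|\psi-\phi|^2 .$$
*The same holds without (2) if independent noise, uniform on the unit ball, is added to each input.*

*Proof.* Each summand of $g$ has a bounded second moment by Lemma 11, and $\tau$ is independent. So $\mathbb E|g|^2\le C\,\mathbb E\tau^2$.

Let $2\mu$ be the least eigenvalue of $\int(Df^\top Df)(x,\pi(x),\phi^\circ)\varrho(x)\,dx$. It is positive by (2). Suppose the second inequality fails for every $r_0$. Then it fails along sequences $\phi_k\ne\psi_k$ tending to $\phi^\circ$, and we may assume that $e_k=(\psi_k-\phi_k)/|\psi_k-\phi_k|$ converges to a unit vector $e$.

Let $\nu^{(k)}$ be the corresponding density from Lemma 11. The noise is centered, so
$$\frac{(\psi_k-\phi_k)^\top\mathbb Eg}{|\psi_k-\phi_k|^2}=\int I_k\,\nu^{(k)},\qquad I_k(x)=\big(Df(x,u,\psi_k)e_k\big)^\top\frac{f(x,u,\psi_k)-f(x,u,\phi_k)}{|\psi_k-\phi_k|},$$
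where $u=\pi_{\psi_k}(x)$.

By Lemma 8(1) and Assumption 2, $H(x,\cdot)$ has a unique minimizer for almost every $x$. By Lemma 12, $H_{\psi_k}(x,\cdot)\to H(x,\cdot)$ locally uniformly. The minimizers are bounded, so $\pi_{\psi_k}(x)\to\pi(x)$ almost everywhere. Assumption 1 then gives
$$I_k(x)\to I(x)=|Df(x,\pi(x),\phi^\circ)e|^2\quad\text{almost everywhere},\qquad |I_k|\le C\langle x\rangle^2 .$$
Lemma 11 and dominated convergence yield
$$\int I_k\,\nu^{(k)}\ge\int I\varrho-C\int|I_k-I|\,\langle x\rangle^{-d_x-3}\ge2\mu-o(1),$$
which is a contradiction.

With input noise $\zeta$, average $I_k$, $I$ and the matrix that defines $\mu$ over $\zeta$. Since $Df(x,u,\phi^\circ)e$ is affine in $u$, the last condition of Assumption 1 makes this matrix positive definite. The rest of the argument is unchanged. ∎

### C.3 Proof of Theorem 3(1)

Proposition 10 gives (2). Let $a_n=\mathbb E|\phi_n-\phi^*|^2$. Projection onto $\Phi$ does not increase the distance to $\phi^*$, so Lemma 13 gives
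$$a_{n+1}\le\Big(1-\frac2{n+1}\Big)a_n+\frac{C_1}{(n+1)^2}.$$
By induction, $a_n\le\max\{C_1,a_1\}/n$. Lemma 12 then gives
$$\mathrm{Regret}_{\phi^*}(N)\le C\sum_{n\le N}a_n\le C\log N .\qquad∎$$

## Appendix D. Slow Learning

We prove Theorem 3(2).

**Upper bound.** Run Algorithm 1 on $\mathcal B(\phi^\circ,r)$ with the input noise of Lemma 13 for $\lceil\sqrt N\rceil$ episodes. Then play the certainty equivalent policy of the last estimate. The first stage costs $O(\sqrt N)$ by Lemma 11, and ends with mean squared error $O(N^{-1/2})$ by the recursion in Appendix C.3. The second stage has regret $O(\sqrt N)$ by Lemma 12.

**An invisible perturbation.** Let $v=B\alpha\ne0$ satisfy $\partial_vW(y)=2p^\top y+\beta$. Since $W(y)\to\infty$ as $|y|\to\infty$, equation (6) gives $p^\top v>0$. Write $\partial_\alpha$ for differentiation in $u$ along $\alpha$, and set
$$\ell(x,u)=\tfrac12\partial_\alpha H(x,u)=\alpha^\top u+p^\top(F(x)+Bu)+\tfrac\beta2,\qquad\kappa=\partial_\alpha\ell=|\alpha|^2+p^\top v .$$
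Then $H(x,u+t\alpha)=H(x,u)+2t\ell(x,u)+\kappa t^2$. Minimizing over $t$ gives
$$\mathcal A(x,u)\ge\ell(x,u)^2/\kappa .\tag{10}$$
In particular, $\ell(x,\pi(x))=0$ for every $x$.

For small $s>0$, Assumption 4 provides a parameter $\phi_s$ with $|\phi_s-\phi^\circ|\le Cs$ and
$$f(x,u,\phi_s)=F(x)+Bu+s\,\ell(x,u)\,v .$$
We use the subscript $s$ for quantities at $\phi_s$. The policy $\pi$ has the same closed loop under $\phi^\circ$ and $\phi_s$. Hence $Z_s=V-V_s$ is nonnegative, and Lemma 12 gives $Z_s\le Cs\langle x\rangle^3$ and $\int Z_s\varrho\le Cs^2$. By Cauchy–Schwarz, uniformly for bounded $y$,
$$|\nabla(W-W_s)(y)|\le\Big(\int Z_s\varrho\Big)^{1/2}\Big(\int Z_s(x)\frac{|\nabla\varrho(x-y)|^2}{\varrho(x)}\,dx\Big)^{1/2}\le Cs^{3/2}.$$
Since $\partial_\alpha f(x,u,\phi_s)=(1+s\kappa)v$, it follows that, uniformly for bounded $(x,u)$,
$$\tfrac12\partial_\alpha H_s(x,u)=(1+s\kappa)(1+s\,p^\top v)\,\ell(x,u)-s\kappa\,\alpha^\top u+O(s^{3/2}).\tag{11}$$

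**No input is good for both systems.** Suppose a minimizer $u$ of $H(x,\cdot)$ has $\alpha^\top u=0$. Then $y=F(x)+Bu$ lies in the hyperplane $Y=\{2p^\top y+\beta=0\}$, so $F(x)$ lies in the null set $\Psi(Y)$. By Assumption 2, this happens only for a null set of $x$. Therefore
$$\min_u\max\{\mathcal A(x,u),|\alpha^\top u|\}>0\quad\text{for almost every }x .$$
Choose $\eta>0$ and a bounded Borel set $E$, with $m=\int_E\varrho>0$, on which this minimum exceeds $\eta$.

Let $x\in E$ and suppose $\mathcal A(x,u)\le c_1s^2$. For small $s$, the input $u$ lies in a fixed bounded set and $|\alpha^\top u|>\eta$. By (10), $|\ell|\le s\sqrt{\kappa c_1}$. If $c_1$ and $s$ are small enough, (11) gives $|\partial_\alpha H_s(x,u)|\ge\kappa\eta s$.

The second derivatives of $H_s$ in $u$ are bounded on bounded sets, uniformly in $s$. A step of length $cs$ along $\pm\alpha$ therefore lowers $H_s$ by at least a constant times $s^2$. We conclude that
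$$\mathcal A(x,u)+\mathcal A_s(x,u)\ge c_2s^2\qquad\text{for all }x\in E\text{ and all }u.\tag{12}$$

**Change of measure.** Take $s=N^{-1/4}$, with $N$ large enough that (12) holds and $\phi_s\in\mathcal B(\phi^\circ,r)$. Fix a learner, and let $R_0,R_s$ be its regrets under $\phi^\circ,\phi_s$. We may assume both are finite. Let $\mathbb P_0,\mathbb P_s$ be the laws of its history. The chain rule for relative entropy, (10) and Lemma 7 give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)=\frac{s^2|v|^2}{2\sigma^2}\,\mathbb E_0\sum_{n\le N}\sum_{t\le\tau_n}\ell(x_{n,t},u_{n,t})^2\le Cs^2R_0 .$$
Suppose $R_0\le c_3\sqrt N$ for a small enough $c_3$. By Pinsker's inequality, the total variation distance between the two laws is then at most $m/2$. Keeping only the first step of each episode in Lemma 7 and using (12),
$$R_0+R_s\ge c_2s^2\sum_{n\le N}\int_{\{x_{n,1}\in E\}}\min\{d\mathbb P_0,d\mathbb P_s\}\ge\tfrac12c_2m\sqrt N .$$
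So in every case $\max\{R_0,R_s\}\ge c\sqrt N$, which proves the lower bound.

Finally, the regret bound in Appendix C.3 uses only Assumptions 1–3 and (2). If (2) held, that bound would contradict the lower bound just proved. Hence (2) fails. ∎
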